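# THE TWO-ARMED-BANDIT PROBLEM WITH FINITE MEMORY: DOMINATING A WHOLE CLASS OF RULES

Claude

*Autonomous unpublished manuscript*

**1. Summary.** In the two-armed-bandit problem of Robbins [7] and Isbell [6], each coin is chosen from the record of the last $r$ tosses. Smith and Pyke [11] found rules uniformly better than those of [6] and [7]. Here, for all sufficiently large $r$, one nonrandomized rule with memory $r+1$ is constructed which is better than *every* rule with memory $r$, randomized or not, that always leaves a coin after $r$ successive tails. This holds simultaneously for all pairs of distinct head probabilities strictly between 0 and 1. If the probabilities 0 and 1 are admitted, a nonrandomized rule needs memory $2r-O(\log r)$ to match all of these rules. However, the rule conjectured to be best in [11], given memory $r+O(\log r)$, matches everywhere each nonrandomized rule with memory $r$ that has worth 1 when one coin always gives heads and the other never does.

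**2. Introduction.** Two coins have unknown probabilities $p_i=1-q_i$ of heads. A toss is recorded as one of the symbols $H_1,T_1,H_2,T_2$, and a *state* is the word formed by the last $r$ symbols. A *rule with memory $r$* assigns to each state the next coin or, if it is randomized, a distribution for that coin. It is *symmetric* if interchanging the subscripts in a state interchanges the choice. The *worth* $W(R,p_1,p_2)$ is the limiting expected frequency of heads, minimized over the initial state and over the two assignments of $p_1,p_2$ to the coins. We write $R\succ\tilde R$ if $W(R,p_1,p_2)\ge W(\tilde R,p_1,p_2)$ for all $0\le p_1,p_2\le1$.

Robbins [7] posed the problem and gave a first rule, which Isbell [6] improved. Smith and Pyke [11] improved it again by making the idle coin pass a long test before it is adopted. Their rule $R_r^{\delta^*}$ has a test of about $2^r$ tosses, and they conjectured it to be uniformly best. Samuels [8] showed that these rules can be improved by randomization. Geiger, Eloy and Wyart [4], using a conjecture on necklaces, obtained randomized rules which use the worse coin with frequency exponentially small in $2^r$. Different notions of finite memory are treated in [2], [3] and [5].

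The purpose of this paper is to compare one rule with all members of a class at once.

DEFINITION. A rule with memory $r$ is *proper* if it changes coins with probability one in the states $T_1^r$ and $T_2^r$. It is *sound* if it is nonrandomized and $W(R,1,0)=1$.

A sound rule is proper, since otherwise it could remain forever with a coin that gives only tails. Robbins' rule is sound, and hence so is every nonrandomized rule uniformly as good as it. We prove the following.

(I) For large $r$, a nonrandomized symmetric rule $R^*_{r+1}$ with memory $r+1$ has greater worth than every proper rule with memory $r$, for all $0<p_2<p_1<1$ (Theorem 4.1).

(II) For an absolute constant $C_0$, if $r\ge2$ and $n\ge r+3\log_2r+C_0$, then $R_n^{\delta^*}\succ R$ for every sound $R$ with memory $r$ (Theorem 5.1).

(III) The least memory of a nonrandomized rule which is $\succ$ every proper rule with memory $r$ is $2r-O(\log r)$ (Corollary 5.1).

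By (III), the boundary cannot be included in (I), and "sound" cannot be replaced by "proper" in (II). All these comparisons are between different memory lengths. We do not estimate how large $r$ must be in (I), or decide whether the logarithm in (II) is needed.

Unless otherwise stated, $0<p_2<p_1<1$. A prime on a quantity means that $p_1$ and $p_2$ are interchanged in it. Set
$$\gamma=p_1q_2/p_2q_1,\qquad \lambda_r=q_1^{-1}+\cdots+q_1^{-r}.$$
Thus $\lambda_r>r$ is the mean waiting time for $r$ successive tails of the better coin. Define $V(R)$ by $W=(Vp_1+p_2)/(V+1)$. It is the ratio of the frequencies of the better and the worse coin, minimized over recurrent classes and over the two assignments.

In a recurrent class, let $f_i$ be the frequency of coin $i$, and $f_{ij}$ that of coin $i$ followed by coin $j$. Under a proper rule, each run of coin 1 has conditional mean length at most $\lambda_r$. Hence
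$$f_1\le\lambda_rf_{12}\le\lambda_rf_2,\qquad V(R)\le\lambda_r.\tag{2.1}$$
This is also valid when $p_2=0$. Our lower bounds on $V$ come from the following lemma.

LEMMA 2.1. *Let $A,A',a,a'>0$, $Q,\lambda>1$, $\kappa,\tau\ge1$, and*
$$V=(QA+a')/(A'+Qa).\tag{2.2}$$
*If $A\ge\lambda a$, $A'\le\kappa A$, $a'\ge a/\kappa$ and $\lambda\log(Q/\kappa\tau)>\log(\kappa Q)$, then*
$$1-1/V>(1-1/\tau)(1-1/\lambda).$$

PROOF. Put $z=1/\lambda$, $v=1/\tau$, $u=\kappa/Q$ and $w=1/(\kappa Q)$. Since $uw<1$,
$$1/V\le(u+a/A)/(1+wa/A)\le(u+z)/(1+wz).$$
By hypothesis $u/v<w^z\le1-z+zw$. Therefore
$$u+z<v+(1-v)z+vzw\le[v+(1-v)z](1+wz).$$
So $1/V<v+(1-v)z$, which is the assertion.

**3. The class of proper rules.** We bound the worth of all proper rules. Ordering the states by likelihood ratio and balancing the flow across a cut is the method of Hellman and Cover [5]. We apply it to cuts that are about $r^2$ states thick, so that the evidence can be averaged over the memory.

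THEOREM 3.1. *There are numbers $N_r\sim\frac14\,4^r(\pi r)^{-1/2}$, depending only on $r$, such that for large $r$, every proper rule $R$ with memory $r$, and all $0<p_2<p_1<1$,*
$$1-1/V(R)\le(1-\gamma^{-N_r})(1-1/\lambda_r).\tag{3.1}$$

PROOF. Consider the Markov chain of *reduced states* $z=(u,c)$, where $u=u_1\cdots u_{r-1}$ lists the last $r-1$ symbols and $c$ is the coin about to be tossed. Put $\Gamma=\log\gamma$ and
$$\zeta(H_1)=-\zeta(H_2)=\log(p_1/p_2),\qquad \zeta(T_2)=-\zeta(T_1)=\log(q_2/q_1),$$
$$g(z)=(r-1)^{-1}\sum\zeta(u_i),\qquad \phi(z)=(r-1)^{-1}\sum i\,\zeta(u_i).$$
For a possible transition $z\to\tilde z$, the log likelihood ratio is $\zeta$ of the new symbol, so that
$$\log[P(z,\tilde z)/P'(z,\tilde z)]=g(z)+\phi(\tilde z)-\phi(z).\tag{3.2}$$
Here $|g|\le\Gamma$ and $|\phi|\le r\Gamma/2$. If $u$ is uniformly distributed, the coefficients of $\log(p_1/p_2)$ and of $\log(q_2/q_1)$ in $g$ are each an average of $r-1$ independent variables with mean 0 and variance $\frac12$. By the central limit theorem,
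$$\sum_z|g(z)|\le(1+o(1))\,2\cdot4^{r-1}(\pi r)^{-1/2}\,\Gamma,\tag{3.3}$$
where $o(1)$ depends only on $r$.

Let $l=\lfloor(r-1)/2\rfloor$. Call $z$ *regular* if $u$ has no period less than $l$, and each of $H_1,T_1$ occurs at least $l/5$ times among its last $l$ symbols. The proportion of irregular reduced states is exponentially small in $r$.

Let $S$ be a set of fewer than $r^2$ regular reduced states. A return to $z\in S$ takes at least $l$ steps. A return without leaving $S$ therefore requires the chain to be in $S$ after $l$ steps. Under either assignment this has probability at most $r^24^{-l/5}$. Put $1+\eta=(1-r^24^{-l/5})^{-1}$.

Start the chain at $v\notin S$, and stop it when it is next outside $S$. Let $B$ be an event of positive probability determined by the stopping point. Given that $z\in S$ is visited, the number of visits is geometric and independent of the stopping point. The mean number of visits given $B$ is thus at most $1+\eta$. By Jensen's inequality, $\log[P_v(B)/P'_v(B)]$ is at most the conditional mean, given $B$, of the log likelihood ratio of the path. Applying this under both assignments and using (3.2), we obtain
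$$-(1+\eta)\sum_Sg^--(r+1)\Gamma\le\log\frac{P_v(B)}{P'_v(B)}\le(1+\eta)\sum_Sg^++(r+1)\Gamma.\tag{3.4}$$

The recurrent classes are the same under both assignments. Fix one, with stationary distributions $\Pi,\Pi'$, and list its members in nondecreasing order of $\rho=\log(\Pi/\Pi')$. Mark the first, the last, every $r^2$-th, and all irregular members. This makes $O(4^r/r^2)$ marks.

Let $x,y$ be consecutive marked members, and $S$ the set strictly between them. Let $S_-$ and $S_+$ be the parts of the list up to $x$ and from $y$ onward. Stationarity of the chain observed outside $S$ gives
$$\sum_{v\in S_-}\Pi(v)P_v(\text{stop in }S_+)=\sum_{v\in S_+}\Pi(v)P_v(\text{stop in }S_-)>0.$$
Divide this by the same identity with primes. By (3.4),
$$\rho(y)-\rho(x)\le(1+\eta)\sum_S|g|+2(r+1)\Gamma.$$
Summing and using (3.3), we get $\max\rho-\min\rho\le2N_r\Gamma$, with $N_r$ as stated.

Put $\tau=\gamma^{N_r}$. Since $f_{11}$ and $f_{22}$ are probabilities of sets of reduced states, $f_{11}f'_{22}\le\tau^2f'_{11}f_{22}$. Hence $f_{11}\le\tau f_{22}$ or $f'_{22}\le\tau f'_{11}$. In the first case (2.1) gives
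$$f_2\ge f_{12}+(f_1-f_{12})/\tau\ge f_1[1/\tau+(1-1/\tau)/\lambda_r],$$
which implies (3.1). The second case is the same with the coins interchanged.

**4. The rules $R_n^*$.** Throughout this section $n=r+1$ is large, $m=\lfloor n^{1/3}\rfloor$ and $k=\lfloor n/4\rfloor$. States have length $n$.

As in [11], a coin will be kept until it gives $n$ successive tails, and will then be replaced only if a prescribed test word is tossed without a failure. The tests of coin 2 in [11] use only $H_2$ and $T_1$, and so pass through at most $2^n$ states. Ours uses all four symbols, with a slight surplus of these two. A failure then has to be recorded in the sequence of coins. For most of the test we repeat the coin used $n$ tosses earlier, a storage device also used in [4].

Give $H_2,T_1$ the *sign* $+$ and $H_1,T_2$ the sign $-$, counted as $\pm1$. A symbol is determined by its coin and sign. The *pattern* of a state is its word of coins $x=x_1\cdots x_n$. A state is *settled* on a coin if its last $3m$ tosses are all by that coin.

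Let $\psi(x)$ be the number, modulo 5, of cyclically adjacent pairs $22$ in $x$, and let $D=22212112$. Call $x$ *good* if it has an even number of 2's, $\psi(x)\ne0$, and every $m$ cyclically consecutive letters contain the word $D$. Otherwise call it *bad*. Rotations of good patterns are good, and their runs are shorter than $m$.

LEMMA 4.1. *The number of good patterns with a given first letter is $(\frac15+O(1/n))2^n$.*

PROOF. Choose $x_2,\dots,x_n$ uniformly. The condition on $D$ fails with probability at most $2n(1-2^{-8})^{\lfloor m/8\rfloor}=O(1/n)$. Let $\chi$ be a nontrivial character of the pair (parity, $\psi$), and condition on all letters except the $x_{3i}$ with $3i<n$. These letters contribute independent factors to $\chi$. If exactly one neighbor of $x_{3i}$ is 2, changing $x_{3i}$ multiplies $\chi$ by a tenth root of unity other than 1. Hence
$$|E\chi|\le[(1+\cos(\pi/10))/2]^{\lfloor(n-1)/3\rfloor}.$$
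So each of the ten values of the pair has probability $\frac1{10}+O(1/n)$. Four of them are allowed.

After a failure, the next coin $c=F(x)$ will be given by the first of the following clauses that applies. The new pattern $x_2\cdots x_nc$, read cyclically, is $x$ with $x_1$ replaced by $c$.

(a) If the last $m$ letters of $x$ do not contain $D$, take $c=1$.

(b) If $\psi(x)=0$, take $c=x_1$, except that $c=1$ when $x_nx_1x_2=121$.

(c) If some $c$ gives the new pattern $\psi=0$, take that $c$.

(d) Take the $c$ which gives the new pattern an odd number of 2's.

LEMMA 4.2. *From any pattern, a step of $F$ produces a bad pattern ending in at most $m$ 2's. Within $6m$ steps, $F$ produces a pattern ending in $3m$ 1's.*

PROOF. Since $D$ ends in 2, clause (a), once it applies, applies forever. Clauses (b) and (c) produce $\psi=0$, and (d) produces odd parity. So the new pattern is always bad. A 2 is written only if the last $m$ letters contain $D$, and so are not all 2's.

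Suppose the first $m+1$ steps use (d). The last $m$ of them are then rotations. If the letters written by these contained $D$, the triple $x_nx_1x_2$ would have taken each of the values $222,221,212,211$. Changing $x_1$ alters $\psi$ in these cases by $-2,-1,2,1$, so (c) would have applied. Thus in every case (a) or (b) applies at step $m+2$, and one of the two applies at all later steps.

Successive steps of (b) never write $121$, because a 2 written after a 1 must have had $x_2=2$, which is written next. As $D$ contains $121$, clause (a) applies from step $2m+2$ onward. This proves the lemma.

We now build the test word. Let $\mathcal M$ be the set of words of $r$ signs having more than $k$ minus signs and sum at least $15m$. For any range of two or more consecutive weights, there is a cyclic binary word whose subwords of length $r$ are exactly the words with weight in that range, each occurring once [9]. Cutting it open, we obtain a word $M$ which begins and ends with
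$$v=(-)^k(+)^{r-1-k}$$
and whose subwords of length $r$ run once through $\mathcal M$.

A *tag* is a word $(+)(-)^{2m}(+)\,y\,(+)^{100m}$, where $y$ consists of $m$ signs. For $0\le j\le n+1$, the *bridge* $B_j$ consists of $4n$ tags followed by $(+)^{r-k}$. All $4n(n+2)$ words $y$ are chosen distinct. In each bridge, add one $+$ to each of the first few tags (fewer than $n$, the same number in each bridge), so that the length of $MB_j$ is divisible by $n$. The *midpoint* of a bridge is the end of its $2n$-th tag.

List the good patterns lexicographically as $x^{(1)},\dots,x^{(G)}$. For $i<G$, let $j(i)$ be the first place at which $x^{(i)}$ and $x^{(i+1)}$ differ, and put $j(G)=n+1$. The signs $e_1e_2\cdots$ of the test are
$$(+)^{2k}B_0\,MB_{j(1)}\,MB_{j(2)}\cdots MB_{j(G)}.$$

The coins $c_1c_2\cdots$ begin with $(21)^k$. They then repeat $x^{(1)}$ periodically, in such a phase that a full copy ends at the midpoint of $B_{j(1)}$. Copies of $x^{(2)}$ follow up to the next midpoint, and so on. After the last midpoint, 2's are written until the word ends in exactly $3m$ 2's. Call the last coin $c_{L+1}$.

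For $1\le t\le L$, let $w_t$ be the symbol with coin $c_t$ and sign $e_t$, and put $w_t=T_1$ for $t\le0$. The *test states* are $s_t=w_{t-n+1}\cdots w_t$, $0\le t\le L$. For $t\ge1$, the *failure state* $\hat s_t$ is $s_t$ with its last sign reversed.

LEMMA 4.3. (i) *For $t\ge1$, $s_t$ is not settled and has sign sum at least $15m-1$.*

(ii) *The pattern and the first $r$ signs of $s_t$ determine $t$.*

(iii) *No test state with a bad pattern can be reached from $\hat s_t$ by $l$ arbitrary tosses, $1\le l\le6m$.*

(iv) *Each of the four symbols occurs at least $2n$ times among $w_{2k+1},\dots,w_{n^2}$.*

(v) *In $w_1\cdots w_L$, the differences $X=\#H_2-\#H_1$ and $Y=\#T_1-\#T_2$ are both asymptotic to $\frac{\sqrt2}{5}\,4^r(\pi r)^{-1/2}$.*

PROOF. A tag has length over $103m$ and at most $3m$ minus signs. So $r$ consecutive signs taken from tags and runs of plus signs include at most $r/20$ minus signs. In $vB_jv$, each run $(-)^k$ is separated from all other minus signs by at least $r-k$ plus signs. Consequently,

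(∗) $r$ consecutive signs of the test lie within a copy of $M$ if and only if more than $k$ of them are minus.

Assertion (i) follows, since $c_1\cdots c_L$ has no run of length $3m$.

For (ii), the pattern of $s_t$ begins with $3m$ 1's exactly when $t\le n-3m$. In that case the position of the first 2, or its absence, gives $t$. For $t>n-3m$ there are three cases, according to the first $r$ signs.

*Case 1: more than $k$ are minus.* They determine a position in $M$. In the $i$-th copy of $M$ the pattern there is a rotation of $x^{(i)}$, by an amount independent of $i$. This determines $i$.

*Case 2: at most $k$ are minus, and they contain a whole tag.* In $vB_jv$ the word $(+)(-)^{2m}(+)$ occurs only at the start of a tag. So the signs determine $j$ and the position in $B_j$. The bridges $B_0$ and $B_{n+1}$ occur only once. For other $j=j(i)$, the pattern is a known rotation of $x^{(i)}$, or a known rotation of $x^{(i+1)}$, or
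$$x^{(i)}_{l+1}\cdots x^{(i)}_n\,x^{(i+1)}_1\cdots x^{(i+1)}_l .$$
The position tells which, and gives $l$. If $l<j$, the last word is a rotation of $x^{(i)}$. If $l\ge j$, it displays the first $j$ letters of $x^{(i+1)}$, and $x^{(i+1)}$ is the first good pattern that begins with these letters. So $i$ is determined.

*Case 3: neither of these.* The signs then overlap the tags in fewer than $210m$ places. As $t>n-3m$, they are not at the beginning of $B_0$. They therefore lie at one end of a bridge and include more than $2m$ signs of the run $(-)^k$ of the adjacent $v$. This run occupies their first place exactly when $v$ precedes the bridge. Its location gives the position relative to the adjacent copy of $M$, and the pattern identifies that copy as in Case 1.

For (iii), suppose that $s_u$ is so reached. Its first $n-l-1$ symbols are then $w_{t-n+l+1}\cdots w_{t-1}$, and its next symbol has coin $c_t$ and sign $e_{u-l}=-e_t$. If $u\le n-3m$, the word $c_{t-n+l+1}\cdots c_t$ begins with $3m$ 1's, and so contains $c_1$ as its first 2. Comparing the positions of the first 2 gives $t=u-l$, a contradiction.

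If $u>n-3m$, the pattern can be bad only when $u<2k+n$ or $s_u$ straddles a midpoint. In both cases the first $n-l-1$ signs of $s_u$ contain a whole tag and at most $r/20$ minus signs. Then $e_{t-r}\cdots e_{t-1}$ contains that tag and at most $r/20+6m\le k$ minus signs. As in Case 2, $t$ and $u-l$ occupy the same position in copies of the same bridge. Hence $e_t=e_{u-l}$, again a contradiction.

For (iv), each tag of $B_0$ has a run of $m$ minus signs and a run of $m$ plus signs. Both coins are used during each of these, and $B_0$ ends before toss $n^2$.

For (v), note that $X+Y=\sum e_t$. All but $O(n)$ letters of $M$ lie in exactly $r$ of its subwords of length $r$. So the sign sum of $M$ differs by $O(n)$ from $r^{-1}$ times the total of the sums of the words in $\mathcal M$. Since $m=o(r^{1/2})$, and words with at most $k$ minus signs are exponentially rare, the central limit theorem shows that it is asymptotic to $2^r(2\pi r)^{-1/2}$. Each bridge has length $O(nm)$, and $G\sim\frac25 2^{r+1}$. Thus
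$$X+Y\sim\tfrac45\,4^r(2\pi r)^{-1/2}.$$
Next, $X-Y$ is the excess of 2's over 1's among the coins. Apart from $O(n^2)$ letters, the coin word repeats every good pattern the same number, $O(2^n/n)$, of times. By rotation invariance and Lemma 4.1, the total excess in the good patterns is $O(2^n)$. Hence $X-Y=O(4^n/n)$, and (v) follows.

DEFINITION. A settled state is on *side* $i$ if it is settled on coin $i$. Any other state is on side 1 or 2 according as its sign sum is positive or negative, and on the side of its last coin if the sum is zero. On side 1, the rule $R_n^*$ chooses $c_{t+1}$ in the state $s_t$, and chooses $F(x)$ in any other state with pattern $x$. On side 2 it is defined by symmetry.

Interchanging the coins reverses all signs, and so interchanges the sides. The test states are distinct and lie on side 1. Thus $R_n^*$ is well defined, symmetric and proper.

LEMMA 4.4. *Starting from $s_0=T_1^n$, the rule follows the test word until the first failure. If there is none, the state after toss $L+1$ is settled on coin 2. After a failure the coins are chosen by $F$, and the first settled state is settled on coin 1 and comes within $6m$ tosses. In either case that coin is then kept until it has given $n$ successive tails. There is one recurrent class, and it contains $T_1^n$ and $T_2^n$.*

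PROOF. By Lemma 4.3(i) and (ii), a failure state is on side 1 and is not a test state. During the next $6m$ tosses the sign sum is at least $15m-3-12m>0$. By Lemma 4.2, each step of $F$ gives a bad pattern and does not settle on coin 2. The new state is therefore on side 1, and by Lemma 4.3(iii) it is not a test state. So $F$ continues to be used until the state settles on coin 1. Clause (a) then applies until $T_1^n$ occurs. The case of success follows from the construction and symmetry.

From an arbitrary state, let all further signs be $+$. If no settled state or test state occurred, then after $n$ tosses $F$ would be used at every step, contrary to Lemma 4.2. So $T_1^n$ or $T_2^n$ can be reached from every state, and each can be reached from the other.

THEOREM 4.1. *For all sufficiently large $r$, every proper rule $R$ with memory $r$, and all $0<p_2<p_1<1$,*
$$W(R^*_{r+1},p_1,p_2)>W(R,p_1,p_2).$$
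*Here $R$ may be randomized and need not be symmetric.*

PROOF. A *block* runs from $T_1^n$ to the next occurrence of $T_1^n$ or $T_2^n$. Let $\omega$ be the probability that it ends in $T_2^n$. Let $A$ and $a$ be its expected numbers of tosses of coins 1 and 2. By symmetry, the chain observed at $T_1^n$ and $T_2^n$ has stationary weights proportional to $\omega'$ and $\omega$. Hence $V(R_n^*)$ has the form (2.2), with
$$Q=\omega'/\omega=(p_1/p_2)^X(q_2/q_1)^Y.$$
We verify the hypotheses of Lemma 2.1 with $\lambda=\lambda_r$, $\kappa=\gamma^{2n^2}$ and $\tau=\gamma^{N_r}$.

Let $\xi$ be the record of a block up to its first settled state. Since $L<4^n$, its length satisfies $|\xi|\le4^n+6m$. Also $|\xi|\le n^2+6m$ unless the first $n^2$ tosses all succeed. By Lemma 4.3(iv), under either assignment, this event has probability at most
$$(p_1q_1p_2q_2)^{2n}\le16^{-n}q_2^n,\tag{4.1}$$
even given that the first $2k$ tosses succeed. If $\xi$ ends in exactly $l$ tails of its final coin, the rest of the block has mean length $\sum_{l<i\le n}q^{-i}$, where $q$ belongs to that coin. This decreases in $q$, and is at most $nq^{-n}$.

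The first $2k$ symbols of the test are $(H_2T_1)^k$. Let $\sigma=(p_2q_1)^k$ be their probability. A failure among them is an $H_1$ or a $T_2$, after which clause (a) applies at once. Therefore
$$A\ge(1-\sigma)\lambda_n\ge(1-\sigma)\lambda_r/q_1.$$
By (4.1),
$$a\le\frac{1-\sigma}{1-p_2q_1}+\sigma[n^2+6m+16^{-n}q_2^n(4^n+6m+nq_2^{-n})]\le\frac{1-\sigma}{1-p_1q_1}+2n^2\sigma .$$
Since $\sigma\le p_1^24^{2-k}$, the last term is at most $(1-\sigma)p_1^2$ for large $n$. Moreover $1/q_1-1/(1-p_1q_1)\ge p_1^2$. Thus $a\le(1-\sigma)/q_1$, and $A\ge\lambda_ra$.

Let $U_i(\xi)$ be the number of tosses of coin $i$ in the block, with the part after $\xi$ replaced by its mean computed at $q=q_2$. Then
$$A'=E'U_1,\qquad A\ge EU_1,\qquad a=EU_2,\qquad a'\ge E'U_2.$$
We have $1\le U_i\le2\cdot4^nq_2^{-n}$ and $|\xi|\le2\cdot4^n$. So (4.1) gives, under either assignment,
$$E(U_i|\xi|)/EU_i\le n^2+6m+4\le2n^2.$$
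The likelihood ratio of $\xi$ lies between $\gamma^{-|\xi|}$ and $\gamma^{|\xi|}$. By Jensen's inequality,
$$A\ge E'(U_1\gamma^{-|\xi|})\ge A'/\kappa,\qquad a'\ge E(U_2\gamma^{-|\xi|})\ge a/\kappa.$$

Finally, $\log Q/\log\gamma$ lies between $X$ and $Y$. By Lemma 4.3(v),
$$\log(Q/\kappa\tau)/\log(\kappa Q)\to1-5/(4\sqrt2)>0$$
uniformly in $p_1,p_2$, while $\lambda_r>r$. For large $r$, Lemma 2.1 therefore gives
$$1-1/V(R^*_{r+1})>(1-\gamma^{-N_r})(1-1/\lambda_r).\tag{4.2}$$
Comparison with Theorem 3.1 completes the proof.

**5. The class of sound rules.** The test of Section 4 uses all four symbols, so it cannot be passed when a probability is 0 or 1. We now show that, for nonrandomized rules, correct behavior at the single point $(1,0)$ lowers the attainable exponent of $\gamma$ from order $4^rr^{-1/2}$ to $O(2^rr^2\log r)$. As in [1], we exploit the fact that a nonrandomized rule cannot make its transition probabilities arbitrarily small. The formula for the derivative of a stationary mean is standard (see [10]), and (5.1) below is a discrete analogue of Tanaka's formula.

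LEMMA 5.1. *Let $R$ be sound with memory $r\ge2$. Let $p_1,p_2\in(0,1)$ be in either order, and let $\mu\ge\nu$ be the two numbers $\min(p_i,q_i)$. If $\nu\ge\mu^3$, then*
$$\left|\frac{\partial\log(f_1/f_2)}{\partial\log(p_i/q_i)}\right|\le K_r=C\,2^rr^2\log r,\qquad i=1,2,$$
*where $C$ is an absolute constant.*

PROOF. The *descent* from a state is the path followed when coin 1 always gives heads and coin 2 always gives tails. After $r$ steps it stays among the $2^r$ words in $H_1,T_2$. By soundness it reaches $o=H_1^r$, where we stop it, and it does so in at most $\ell=2^{r+1}$ steps. So there is one recurrent class, to which we restrict attention. Let $\Pi$ be its stationary distribution and $\{J_t\}$ the stationary chain.

Put $d=1_{\{R=1\}}-f_1$ and $b=f_1f_2$, so that $Ed^+=Ed^-=b$. Let $h$ solve $h-Ph=d$, and write $h_t=h(J_t)$. Then $h_t+\sum_{j<t}d(J_j)$ is a martingale. For real $y$,
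$$(h_t-y)^+-(h_0-y)^+\ge1_{\{h_0>y\}}(h_t-h_0)+1_{\{h_0\le y\}}(h_t-y)^+.$$
Taking expectations, and doing the same for $-h$, we obtain
$$E[(h_t-y)^+;h_0\le y]\le tb,\qquad E[(y-h_t)^+;h_0\ge y]\le tb.\tag{5.1}$$
Every possible transition $z\to\tilde z$ has probability at least $\nu$. So, by (5.1) with $t=1$ and by stationarity,
$$|h(\tilde z)-h(z)|\le b/(\nu\Pi(z)),\qquad\Pi(\tilde z)\ge\nu\Pi(z).\tag{5.2}$$

Let $\partial$ be the derivative in the statement. Differentiating $\Pi=\Pi P$ gives $\partial f_1=\Pi(\partial P)h=E(Zh_1)$, where $Z=\partial\log P(J_0,J_1)$ satisfies $|Z|\le1$ and $E(Z\mid J_0)=0$. Put $\Theta=\sum_{j<r}|d(J_j)|$, which has mean $2rb$. The martingale property gives $|\partial f_1|\le E|h_r-h_0|+2rb$. Since $\partial\log(f_1/f_2)=\partial f_1/b$, it suffices to prove
$$E|h_r-h_0|=O(b\,2^rr^2\log r).\tag{5.3}$$

*A grid.* Put $\epsilon=\min(\frac14,r\mu)$. We choose $O(2^r)$ points on the line, in three groups.

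The first group consists of $h(o)$ and $h(o)\pm b\nu^{-j}$, $0\le j\le4\ell$. These enclose the range of $h$. Indeed, $|h(z)-h(o)|$ is at most the mean time to reach $o$, which is at most $\ell\nu^{-\ell}\le\nu^{-2\ell}$. Also, the argument for (2.1) gives $f_i\ge(1+r\nu^{-r})^{-1}\ge\nu^{2r}$, so that $b\ge\nu^{2\ell}$.

Let the *weight* of a state be the product of the probabilities $p_i$ or $q_i$ of its symbols. It bounds the probability of being in that state $r$ steps after any given state. For each of the $2^r$ words of coins, the weights sum to 1 and the largest is at least $1-r\mu$. The second group consists of the value of $h$ at one heaviest state for each word of coins, when that state is recurrent.

The remaining states have total weight at most $4\cdot2^r\epsilon$. A third group of at most $4\cdot2^r$ points therefore ensures that each open *cell* between consecutive grid points carries weight at most $\epsilon$. Thus
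$$P(h_r\text{ lies in a given cell}\mid J_0)\le\epsilon.\tag{5.4}$$

Let $\Delta$ be the distance from $h_0$ to a nearest grid point $y$. If $h_0\le y$, then $(h_r-h_0)^+\le\Delta+(h_r-y)^+$. If $h_0>y$, the corresponding bound holds for $(h_r-h_0)^-$. The conditional means of these two parts, given $J_0$, differ by at most $E(\Theta\mid J_0)$. Summing (5.1) over the grid, we get
$$E|h_r-h_0|\le2E\Delta+O(b\,2^rr).\tag{5.5}$$

*The contribution of a half-cell.* Cut each cell at its midpoint. Consider a lower half $I=(y,y+|I|]$; upper halves are treated symmetrically. For $0<s\le|I|$,
$$h_r-y\le s\,1_{\{y<h_r<y+2|I|\}}+2(h_r-y-s)^+.$$
Take conditional means and use (5.4). On the event $2\epsilon s<h_0-y\le s$ this gives
$$\Delta/2\le\Delta-\epsilon s\le E[\Theta+2(h_r-y-s)^+\mid J_0].$$
By (5.1), that event contributes at most $8rb$ to $E\Delta$. Write $\Pi(I)=P(h_0\in I)$, and take successively $s=|I|,\ 2\epsilon|I|,\dots$. For every integer $j\ge0$ we obtain
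$$E(\Delta;h_0\in I)\le8rbj+(2\epsilon)^j|I|\,\Pi(I).\tag{5.6}$$

*The size of $|I|\Pi(I)$.* Give each state the *radius* $\varrho(z)=\ell b/(\nu\Pi(z))\ge b$. By (5.2), a step from $z$ changes $h$ by at most $\varrho(z)/\ell$, and multiplies the radius by at most $1/\nu$.

For $\Pi(I)>0$, let $z_0$ be a most probable state with $h(z_0)\in I$. Then $\Pi(z_0)\ge4^{-r}\Pi(I)$, and so $\varrho(z_0)\le\nu^{-3r-2}b/\Pi(I)$. Call a state on the descent from $z_0$ a *record* if its radius exceeds all earlier ones; $z_0$ is the first record. Let $n_I$ be the number of records of radius at most $|I|$, and let $\varrho^*$ be the largest radius on the descent. Successive records increase by a factor of at most $1/\nu$, so
$$\min(|I|,\varrho^*)\le\varrho(z_0)\nu^{-n_I}.$$
Also $|h(z_0)-h(o)|\le\varrho^*$, and the first group of grid points then forces $|I|\le\varrho^*/\nu$. Hence
$$|I|\,\Pi(I)\le b\,\nu^{-n_I-3r-3}.\tag{5.7}$$

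A record $z$ satisfies $|h(z)-h(z_0)|\le\varrho(z)$. If $z$ is counted in $n_I$, then $I$ has length at least $\varrho(z)$ and comes within $\varrho(z)$ of $h(z)$. For a given $z$ this holds for at most four half-cells. All but the first $r$ states of a descent are words in $H_1,T_2$, and there are $O(2^r)$ half-cells. Therefore $\sum_In_I=O(2^rr)$.

Finally, $\log\nu/\log(2\epsilon)=O(\log r)$. For $\mu\ge(2r)^{-2}$ this follows from $\nu\ge\mu^3$ and $2\epsilon\le\frac12$. For smaller $\mu$ we have $2\epsilon\le\mu^{1/2}$, and the ratio is at most 6. By (5.7), some $j=O((n_I+r)\log r)$ makes the last term of (5.6) at most $b$. Summing over $I$ gives $E\Delta=O(b\,2^rr^2\log r)$. With (5.5), this proves (5.3).

THEOREM 5.1. *There is an absolute constant $C_0$ such that, for $r\ge2$ and $n\ge r+3\log_2r+C_0$, every sound rule $R$ with memory $r$ satisfies $R_n^{\delta^*}\succ R$. The inequality of worths is strict for $0<p_2<p_1<1$.*

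PROOF. Enlarge $C$ so that $K_r\ge3r$. We first show that, for $0<p_2<p_1<1$,
$$V(R)\le w=\min(\lambda_r,\gamma^{K_r}).\tag{5.8}$$
If $\gamma^{3r}\ge\lambda_r$, this is (2.1). Otherwise $\gamma^3<2/q_1$, because $\lambda_r\le(2/q_1)^r$.

Move the log odds of the two coins linearly from $(p_2,p_1)$ to $(p_1,p_2)$. Each moves a distance $\log\gamma$. The function $\log\min(p,q)$ has Lipschitz constant 1 in the log odds, so along the way $\mu\le\gamma\nu$ and $\nu\le\gamma q_1$. Hence $\gamma^2<2/\nu$ and $\mu^2<2\nu$, which implies $\nu\ge\mu^3$. Integrating Lemma 5.1 gives
$$\log(f_1/f_2)+\log(f_2'/f_1')\le2K_r\log\gamma.$$
Together with (2.1), this proves (5.8).

Under $R_n^{\delta^*}$, a test of coin 2 follows a fixed word in $H_2$ and $T_1$, and stops at the first $T_2$ or $H_1$. Let $\omega$ be its probability of success, and let $a$ and $\sigma$ be its expected numbers of tosses of coins 2 and 1. By Theorem 4.1 of [11], $V(R_n^{\delta^*})$ has the form (2.2), with $A=\lambda_n+\sigma$ and
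$$Q=(p_1/p_2)^{2^{n-1}-2}(q_2/q_1)^{2^{n-1}-n}\ge\gamma^{2^{n-1}-n}.$$

The probability of failure is $q_2a+p_1\sigma=1-\omega$. Hence $a\le1/q_2$ and $p_1A=q_1^{-n}-\omega-q_2a$. Both $H_2$ and $T_1$ become more probable when $p_1$ and $p_2$ are interchanged, so $\omega'\ge\omega$ and $a'\ge a$. Therefore
$$p_1A-p_2A'\ge q_1^{-n}-q_2^{-n}-(q_2-q_1)/q_2\ge0,$$
and $A'\le\gamma A$. Moreover
$$A/a\ge q_1\lambda_n=1+\lambda_{n-1}\ge1+w.$$

For a suitable $C_0$ we have $2^{n-1}-n>4K_r+3$, so that $Q>\gamma^3w^4$. Lemma 2.1 then applies with $\kappa=\gamma$, $\tau=w^2$ and $\lambda=1+w>2$. It gives
$$1-1/V(R_n^{\delta^*})>(1-w^{-2})\,w/(1+w)=1-1/w.$$
Thus $V(R_n^{\delta^*})>w\ge V(R)$.

If $p_1=p_2$, all rules have the same worth. On the boundary, $R_n^{\delta^*}$ has the worth of Isbell's rule ([11], Section 4). This is 1 when $p_1=1$, and $p_1\lambda_n/(1+\lambda_n)$ when $0=p_2<p_1<1$. In the latter case (2.1) bounds the worth of $R$ by $p_1\lambda_r/(1+\lambda_r)$. The proof is complete.

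COROLLARY 5.1. *Let $n(r)$ be the least memory of a nonrandomized rule $\tilde R$ such that $\tilde R\succ R$ for every proper $R$ with memory $r$. For large $r$,*
$$2r-O(\log r)\le n(r)\le2r.$$

PROOF. By Theorem 3.1, every proper rule satisfies (5.8) with $N_r$ in place of $K_r$. Since $2^{2r-1}-2r>4N_r+3$ for large $r$, the remainder of the preceding proof shows that $R_{2r}^{\delta^*}$ will serve as $\tilde R$.

Conversely, $\tilde R$ is uniformly as good as Robbins' rule, and so is sound. It is also as good as $R_r^*$. If it has memory $n$, which we may take to be at least 2, then (5.8) and (4.2) give
$$1-\gamma^{-K_n}\ge\tfrac12(1-\gamma^{-N_{r-1}}).$$
Letting $\gamma\downarrow1$, we obtain $K_n\ge N_{r-1}/2$. This forces $n\ge2r-O(\log r)$.

## REFERENCES

[1] BERG, T., ORDENTLICH, O. and SHAYEVITZ, O. (2020). Binary hypothesis testing with deterministic finite-memory decision rules. arXiv:2005.07445.

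[2] COVER, T. M. (1968). A note on the two-armed bandit problem with finite memory. *Information and Control* **12** 371–377.

[3] COVER, T. M. and HELLMAN, M. E. (1970). The two-armed-bandit problem with time-invariant finite memory. *IEEE Trans. Information Theory* **16** 185–195.

[4] GEIGER, M., ELOY, C. and WYART, M. (2021). How memory architecture affects learning in a simple POMDP: the two-hypothesis testing problem. arXiv:2106.08849.

[5] HELLMAN, M. E. and COVER, T. M. (1970). Learning with finite memory. *Ann. Math. Statist.* **41** 765–782.

[6] ISBELL, J. R. (1959). On a problem of Robbins. *Ann. Math. Statist.* **30** 606–610.

[7] ROBBINS, H. (1956). A sequential decision problem with a finite memory. *Proc. Nat. Acad. Sci.* **42** 920–923.

[8] SAMUELS, S. M. (1968). Randomized rules for the two-armed-bandit with finite memory. *Ann. Math. Statist.* **39** 2103–2107.

[9] SAWADA, J., WILLIAMS, A. and WONG, D. (2013). Universal cycles for weight-range binary strings. In *Combinatorial Algorithms (IWOCA 2013)*. Springer, Berlin.

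[10] SCHWEITZER, P. J. (1968). Perturbation theory and finite Markov chains. *J. Appl. Probability* **5** 401–413.

[11] SMITH, C. V. and PYKE, R. (1965). The Robbins-Isbell two-armed-bandit problem with finite memory. *Ann. Math. Statist.* **36** 1375–1386.
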